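# On the worst-case frequency instability of finite state machines in Markov environments of high order

Claude

*Autonomous unpublished manuscript*

**Abstract:** The broad question behind this paper is how much instability a random environment can cause in the output of a system that has been adapted to it. We study it in a model of Ratsaby. A finite state machine with $2^k$ states is trained on a binary Markov chain of order $K$. It then selects, from a second sample of length $n$, the bits that it predicts to be 0. The environment enters Ratsaby's bound on the deviation of the output frequency through $K$ and through the least conditional probability $\eta2^{-K}$ of a word of length $K$. Its contribution to that bound is exponential in $K$, and general inequalities for Markov chains reduce it to $\sqrt{K/\eta}$.

For $k\le K$, long samples, and outputs that contain a fixed fraction of the bits, we show that the deviation is $O(\sqrt{V/n})$, where
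$$V=\frac{R}{\eta\ln(eR)},\qquad R=\min\{K,1/\eta\}.$$
For all $e^{-K/1000}\le\eta\le1/2$ we construct an environment in which Ratsaby's system attains this rate. In particular, for fixed $\eta$ the worst-case instability stops growing, up to constants, once the order reaches $1/\eta$.

**Keywords and phrases:** Markov chain of high order, subsequence selection, frequency instability, Doeblin condition, asymptotic variance.

## 1. Introduction

A selection rule reads a binary sequence and decides, before seeing each bit, whether to copy it to the output. The gap between the frequency of 1 in the output and the probability of 1 is called frequency instability. Its use as a measure of non-randomness for finite sequences goes back to Kolmogorov [8].

Ratsaby [11, 12] studied this gap for rules that are learned. In his model a finite state machine (the *system*) is adapted to a binary Markov chain (the *environment*). The bound of [12] grows with the size of the system and with the order $K$ of the environment, and it is interpreted there as saying that each makes the output less random. The present paper concerns the dependence on the environment.

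Write $\eta2^{-K}$ for the least conditional probability of a word of length $K$. For $K\ge2$ and $\eta<1$, the environment contributes a factor of at least $K2^{K-1}/\eta$ to the bound of [12], which rests on an inequality of Kontorovich and Weiss [9]. The inequality of Glynn and Ormoneit [6] gives a factor of order $K/\eta$. Paulin's inequalities [10], which are applied to trained predictors in [5], give $\sqrt{K/\eta}$.

This last bound is the best that we know of in terms of $K$ and $\eta$. It cannot be improved for general chains whose $K$-step Doeblin constant is of order $\eta$, as a two-state chain that switches with probability $\eta/K$ shows. Bounds that do not involve the memory length are proved in [1, 3], but they require remote bits to have little influence, and $\eta$ does not control that influence.

We show that for binary chains of order $K$ the factor can be reduced to $\sqrt V$, and that this is optimal up to a constant when $e^{-K/1000}\le\eta\le1/2$. Thus
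$$V\asymp\frac{K}{\eta\ln(eK)}\quad\text{if }K\le1/\eta,\qquad V\asymp\frac1{\eta^2\ln(e/\eta)}\quad\text{if }K\ge1/\eta .$$
The variance bound $K/\eta$ obtained from the mixing time is therefore too large by a logarithmic factor in the first range. In the second range the order of the environment disappears altogether.

Both proofs view the likelihood ratio of the environment against a fair coin as the capital of a gambler, following Ville [13]. The parameter $\eta$ limits how far this capital can fall within $K$ steps, much like the drawdown constraint of Grossman and Zhou [7].

Sections 2 and 3 describe the model, section 4 poses the problem and section 5 reformulates the mixing condition. The results are stated in section 6 and proved in sections 7 and 8.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

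An *environment* of order at most $K$ is a stationary binary sequence $\{X_t\}$, with natural filtration $\mathcal F_t$, for which
$$q_t:=\mathbb P(X_{t+1}=1\mid\mathcal F_t)\in(0,1)$$
is a function of $W_t:=(X_{t-K+1},\dots,X_t)$. Let $Q$ be the transition matrix of $W_t$. Its first positive power is $Q^K$, whose entries are the conditional probabilities of the words of length $K$. In [12], $K$ is written $k^*$ and the least entry of $Q^K$ is written $\mu_0$.

For $0<\eta\le1$, let $\mathcal E(K,\eta)$ be the class of environments with $\mu_0\ge\eta2^{-K}$. Define
$$R:=\min\{K,1/\eta\},\qquad V:=\frac{R}{\eta\ln(eR)}. \tag{2.1}$$
Since $\eta\ln(eR)\le1$, we have $1\le R\le V\le\eta^{-2}$.

We write $U$ for the uniform distribution on $\{0,1\}^K$. The asymptotic variance of the environment is
$$\sigma^2:=\lim_{n\to\infty} n^{-1}\operatorname{Var}(X_1+\dots+X_n).$$

## 3. The adapted system and its decision function

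A system of order $k$ has state $S_t=(X_{t-k+1},\dots,X_t)$ and a decision function $d:\{0,1\}^k\to\{0,1,\mathrm{REJECT}\}$. Let $\beta_d$ be the stationary probability that $X_{t+1}=1$ given that $d(S_t)=0$.

A decision function $\hat d$ is *adapted* if it is determined by the bits up to time 0. The one used in [12] is computed from a first sample of length $m$. Let $\hat\pi(s)$ be the frequency of the state $s$ in that sample, and let $\hat p(1|s)$ be the frequency of 1 after $s$. For a confidence level $\delta$ and a constant $\varrho>0$, the decision at $s$ is 0 exactly when
$$\hat p(1|s)<\frac12-\varrho\sqrt{\frac{32}{m\hat\pi(s)^2}\ln\frac{2^{k+4}}{\delta\hat\pi(s)}} . \tag{3.1}$$

The *output* on the second sample $X_1,\dots,X_n$ consists of the bits $X_{t+1}$, $0\le t<n$, for which $\hat d(S_t)=0$. We denote it by $\Xi_1,\dots,\Xi_\nu$.

## 4. Statement of the problem

For $0<\omega\le1$ consider the event
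$$E_\epsilon:=\Big\{\nu\ge\omega n\ \text{ and }\ \Big|\frac1\nu\sum_{l=1}^\nu\Xi_l-\beta_{\hat d}\Big|>\epsilon\Big\}.$$
Theorem 7.1 of [12] gives $\mathbb P(E_\epsilon)\le\delta$ for a value of $\epsilon$ that is at least
$$\frac\rho\omega\sqrt{\frac{2^k+\ln(1/\delta)}n}.$$
Here, for $K\ge2$ and $\eta=2^K\mu_0<1$,
$$\rho=\frac{2^{K-1}}{(1-\eta)^{(K-1)/K}\big(1-(1-\eta)^{1/K}\big)}\ \ge\ \frac{K2^{K-1}}\eta .$$
We ask for the smallest function of $K$ and $\eta$ that can take the place of $\rho$.

## 5. Mixing

Fix an environment in $\mathcal E(K,\eta)$. Given any past, the law of the next $K$ bits dominates $\eta U$. By Doeblin's coupling, two copies with different pasts can be made to have the same last $\max\{k,K\}$ bits from some time on. The mean of this time is at most
$$T:=K/\eta+k. \tag{5.1}$$

The improvement comes from a second reading of the same condition. Give each bit the factor $2q_t$ if $X_{t+1}=1$ and $2(1-q_t)$ if $X_{t+1}=0$. The *ratio* of a stretch of bits is the product of their factors, and $M_t$ is the ratio of $X_1,\dots,X_t$. An environment belongs to $\mathcal E(K,\eta)$ exactly when every stretch of $K$ bits, in every binary sequence, has ratio at least $\eta$.

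**Lemma 5.1.** *Let $A\subseteq\{0,1\}^K$ and $y>1$. Given any past up to time 0, the probability that $W_K\in A$ and $\max_{t\le K}M_t<y$ is at least $\eta\,(U(A)-1/y)$.*

*Proof.* Under $U$ the process $M_t$ is a nonnegative martingale with $M_0=1$. By Ville's maximal inequality, the words along which it reaches $y$ have $U$-measure at most $1/y$. Each remaining word of $A$ has probability at least $\eta2^{-K}$. □

## 6. Results

**Theorem 6.1.** *Let the environment belong to $\mathcal E(K,\eta)$ and let $\hat d$ be any adapted decision function of order $k$. Let $\delta,\omega\in(0,1]$ and $n\ge16(K/\eta+k)\ln(20/\delta)/\omega$. Then $\mathbb P(E_\epsilon)\le\delta$ for*
$$\epsilon=\frac C\omega\sqrt{\Big(V+\frac{kR}K\Big)\frac{\ln(2/\delta)}n}.$$

The term $kR/K$ is at most $V$ when $k\le K/(\eta\ln(eR))$, and in particular when $k\le K$. For $K\ge2$ and $\eta=2^K\mu_0<1$, the condition on $n$ holds up to a constant whenever the bound of [12] is below 1.

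**Theorem 6.2.** *Let $e^{-K/1000}\le\eta\le1/2$. There is an environment in $\mathcal E(K,\eta)$ with $\sigma^2\ge cV$ that has the following property. For every $k\ge1$, $\varrho>0$, $\omega\in(0,1]$ and $\delta\in(0,1/2]$, and for all sufficiently large $m$ and $n$, the system (3.1) satisfies $\mathbb P(E_\epsilon)>\delta$ for*
$$\epsilon=c\sqrt{\frac{V\ln(2/\delta)}n}.$$

Applying Theorem 6.1 to the rule that selects every bit, and using the central limit theorem, gives a statement about the environment alone.

**Corollary 6.1.** *If $e^{-K/1000}\le\eta\le1/2$, the supremum of $\sigma^2$ over $\mathcal E(K,\eta)$ is of order $V$. For $\eta\le1/2$, its supremum over all orders $K$ is of order $1/(\eta^2\ln(e/\eta))$.*

We do not determine the worst case for $\eta<e^{-K/1000}$. We also make no claim that the dependence on $\omega$, or the term $kR/K$, is optimal.

## 7. Proof of Theorem 6.1

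### 7.1. Summary of main steps

A decision function of order below $K$ is also one of order $K$, and $R\le V$. We may therefore assume that $k\ge K$ and $n\ge8Tx/\omega$, where $x:=\ln(20/\delta)$. Then $S_t$ is a Markov chain. Let $P$ be its transition operator and $\pi$ its stationary law, and write $\theta(S_t):=q_t-1/2$.

Condition on $\mathcal F_0$. This fixes $\hat d$ and the initial state. Let $g$ be the indicator of $\{\hat d=0\}$, and put
$$p:=\pi(g),\qquad b:=\beta_{\hat d}-\tfrac12,\qquad f:=g\,(\theta-b).$$
We may assume that $p>0$. Then $\pi(f)=0$ and
$$\sum_{l=1}^\nu(\Xi_l-\beta_{\hat d})=\sum_{t<n}g(S_t)(X_{t+1}-q_t)+\sum_{t<n}f(S_t). \tag{7.1}$$

The first sum is a martingale. For the second, section 7.2 shows that $\theta$ is small on average, which removes the dependence on $K$. Section 7.3 bounds the solution of Poisson's equation for $f$, which gains the logarithm.

### 7.2. Bounding the bias

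The conditional mean of $\ln(M_{t+1}/M_t)$ is the relative entropy of a $q_t$-coin with respect to a fair one. By Pinsker's inequality, for every state $s$ and bounded stopping time $\tau$,
$$2\,\mathbb E_s\sum_{t<\tau}\theta(S_t)^2\le\mathbb E_s\ln M_\tau. \tag{7.2}$$

For $j\ge0$ let $\tau_j$ be the first $t\ge0$ with $M_t\ge8^j$. Every factor is below 2, so $M_{\tau_j}<2\cdot8^j$. Apply Lemma 5.1 at time $\tau_j$ with $y=4$. On the event $\{\tau_j\le K\}$ it gives
$$\mathbb P\big(\tau_{j+1}>\tau_j+K,\ W_{\tau_j+K}\in A\ \big|\ \mathcal F_{\tau_j}\big)\ge\eta\,\big(U(A)-\tfrac14\big). \tag{7.3}$$

**Lemma 7.1.** *For every $s$, $\ \mathbb E_s\sum_{t<K}\theta(S_t)^2\le2R$.*

*Proof.* The sum is at most $K$. Taking $A=\{0,1\}^K$ in (7.3) gives $\mathbb P_s(\tau_j\le K)\le(1-3\eta/4)^j$. Hence
$$\mathbb E_s\ln M_K\le\ln8\sum_{j\ge0}\mathbb P_s(\tau_j\le K)<4/\eta,$$
and (7.2) gives the bound $2/\eta$. □

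Put $\vartheta:=\sqrt{2R/K}$. By the Cauchy–Schwarz inequality, for every integer $j\ge1$,
$$\mathbb E_s\sum_{t<jK}|\theta(S_t)|\le jK\vartheta,\qquad \pi(g|\theta|)\le\vartheta\sqrt p,\qquad |b|\le\vartheta/\sqrt p. \tag{7.4}$$

### 7.3. Bounding the solution of Poisson's equation

For a function $\varphi$ with $\pi(\varphi)=0$, let $H_\varphi:=\sum_{t\ge0}P^t\varphi$ and $h(\varphi):=\max H_\varphi-\min H_\varphi$. Put
$$T_1:=\frac K{\eta\ln(eR)}+k\le T.$$

**Lemma 7.2.** *Suppose that $\pi(\varphi)=0$ and $-|\theta|-\gamma\le\varphi\le|\theta|$ for a constant $\gamma\ge0$. Then $h(\varphi)\le C(\vartheta+\gamma)T_1$.*

*Proof.* Write $H=H_\varphi$ and $h=h(\varphi)$. Since $H-PH=\varphi$, every bounded stopping time $\tau$ satisfies
$$H(s)-\mathbb E_sH(S_\tau)=\mathbb E_s\sum_{t<\tau}\varphi(S_t). \tag{7.5}$$

We may assume that $h\ge8k(\vartheta+\gamma)$. By (7.4),
$$|H-P^kH|\le2k(\vartheta+\gamma)\le h/4.$$
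The function $P^kH$ depends only on the last $K$ bits of the state. Let $B\subseteq\{0,1\}^K$ be the set on which it is below $(\max H+\min H)/2$. Then
$$H(S_t)\le\max H-h/4\ \text{ if }W_t\in B,\qquad H(S_t)\ge\min H+h/4\ \text{ if }W_t\notin B. \tag{7.6}$$
Let $\kappa:=U(B)$. There are two cases.

*Suppose that $\kappa\ge R^{-1/4}/16$.* Start from a maximizer of $H$. Let $\tau$ be the first time at which $M_t\ge2/\kappa$, or $K$ if that is earlier. By Lemma 5.1,
$$\mathbb P(\tau=K,\ W_K\in B)\ge\eta\kappa/2.$$
Also $M_\tau\le4/\kappa$. From (7.6), (7.5) and (7.2),
$$\frac{\eta\kappa h}8\le\mathbb E\sum_{t<\tau}|\theta(S_t)|\le\sqrt{K\ln(4/\kappa)}.$$
Therefore
$$h\le \frac{CR^{1/4}\sqrt{K\ln(eR)}}\eta\le\frac{C\sqrt{KR}}{\eta\ln(eR)}\le C\vartheta T_1 .$$

*Suppose that $\kappa<R^{-1/4}/16$.* Start from a minimizer of $H$. Let $F$ be the event that $W_t\notin B$ for some $t\in[K,2K]$. We claim that
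$$\mathbb P(F)\ge c\,\eta\ln(eR). \tag{7.7}$$
If $\mathbb P(W_K\notin B)\ge1/2$ this is immediate. Otherwise, since
$$\mathbb P(W_K\in B,\ M_K\le4R^{1/4})\le4R^{1/4}\kappa\le1/4,$$
we have $\mathbb P(M_K>4R^{1/4})\ge1/4$. Thus $\mathbb P(\tau_j\le K)\ge1/4$ whenever $8^j\le4R^{1/4}$, and there are at least $c\ln(eR)$ such $j\ge0$. For each of them consider the event
$$\{\tau_j\le K,\ \ \tau_{j+1}>\tau_j+K,\ \ W_{\tau_j+K}\notin B\}.$$
It is contained in $F$, and by (7.3) its probability is at least $\eta/8$. These events are disjoint, because the $j$th implies $\tau_j\le K<\tau_{j+1}$. This proves (7.7).

Now stop at the first $t\ge K$ with $W_t\notin B$, or at $2K$ if that is earlier. By (7.4)–(7.6), $\mathbb P(F)\,h/4\le2K(\vartheta+\gamma)$. Together with (7.7) this proves the lemma. □

### 7.4. Combining

We use Lemma A.1 of the Appendix three times. Each use fails with probability at most $6e^{-x}$.

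First, the coupling behind (5.1) gives $h(g-p)\le T$. By (A.2),
$$\nu\le3np+4Tx\le3np+\omega n/2.$$
If $\nu\ge\omega n$, it follows that $\nu\le6np$ and $p\ge\omega/6$. We may therefore assume that $p\ge\omega/6$, and then $T_1x\le Tx\le np$.

Second, Lemma 7.2 applies to $g|\theta|-\pi(g|\theta|)$ with $\gamma=\vartheta$. By (A.2) and (7.4),
$$\sum_{t<n}g(S_t)|\theta(S_t)|\le3n\vartheta\sqrt p+C\vartheta T_1x\le Cn\vartheta\sqrt p .$$
Adding $|b|\nu$ gives $\sum_{t<n}|f(S_t)|\le Cn\vartheta\sqrt p$.

Third, Lemma 7.2 applies with $\gamma=|b|$ to $f$ if $b\ge0$, and to $-f$ otherwise. So $h(f)\le h_0:=C\vartheta T_1/\sqrt p$. Taking $\lambda=h_0^{-1}\sqrt{T_1x/(np)}$ in (A.1) yields
$$\Big|\sum_{t<n}f(S_t)\Big|\le C\vartheta\sqrt{T_1nx}.$$

By the Azuma–Hoeffding inequality, the martingale in (7.1) has absolute value at most $\sqrt{nx/2}$ except with probability $2e^{-x}$. The total failure probability is at most $20e^{-x}=\delta$. Since $\vartheta^2T_1=2(V+kR/K)\ge1$, dividing (7.1) by $\nu\ge\omega n$ proves the theorem. □

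## 8. Proof of Theorem 6.2

### 8.1. Summary of main steps

We build environments that alternate between a nearly fair phase and a phase with an excess of zeros. The nearly fair phase is remembered by a short pattern, called a *flag*, which the environment rewrites before it leaves the window $W_t$. The difficulty is to make this rewriting reliable while keeping every ratio above $\eta$.

A *regeneration time* is a visit of $W_t$ to a designated set after which the law of the future bits, and of the future visits, does not depend on the past. For a cycle between two successive regeneration times, let $\tau$ be its length and let $D:=\sum(1/2-q_t)$ be its total *bias*.

**Proposition 8.1.** *Let $\eta\ge e^{-K/1000}$ be smaller than a suitable absolute constant. There is an environment in $\mathcal E(K,2\eta)$ with $q_t\le1/2$ everywhere that has regeneration times, and an event $G$ determined by the cycle, such that*
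$$\mathbb E\tau\le CK,\qquad \mathbb ED\ge c\sqrt{KR}, \tag{8.1}$$
$$\mathbb P(G^c)\le C\eta\ln(eR),\qquad \mathbb E[\tau;G]\ge cK,\qquad \mathbb E[D;G]\le C\ln K. \tag{8.2}$$

We prove it separately in two cases:

- (a) $\eta\ge K^{-6}$,
- (b) $\eta<K^{-6}$.

Since $\eta$ is small, $K$ is large. Throughout, $\alpha:=2^{40}\eta$, and $z_t$ is the number of consecutive zeros ending at time $t$. Because $q_t\le1/2$, every 0 has factor at least 1.

### 8.2. The environment in case (a)

**Construction.** Put
$$u:=\lfloor K/10\rfloor,\qquad \ell:=\lceil\log_2(1/\alpha)\rceil,\qquad \theta_0:=\min\{1/4,(1000\alpha u)^{-1/2}\}.$$
Then $\ell\le C\ln(eR)$ and $\theta_0u\ge c\sqrt{KR}$. Choose integers $r,a$ with
$$u/(8\ell)<2^r\le u/(4\ell),\qquad 400u\le2^a<800u.$$
Let $\Theta:=2^{r+\ell}\asymp u/(\ell\alpha)$. Since $\ell\alpha$ is small, $\Theta\ge100\cdot2^a$. In particular $r<a<r+\ell\le C\ln K$.

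Call a time $t$ a *mark* if $z_t=r$, a *trigger* if $z_t=a$, and a *flag* if $z_t=r+\ell$. All bits are fair except those generated in *episodes*, which are of two kinds.

- *Attempts.* Let $t$ be a flag. If $v$ is the first mark in $[t+u,t+2u]$ and there is no flag in $(t,v]$, an attempt begins at $v$. It *fails* at the first 1 and *succeeds* after $\ell$ zeros. The flag that a success produces is called *confirmed*. If $t$ is confirmed, the attempt is *full*: each of its bits is 1 with probability $\alpha$. Otherwise its law is the equal mixture of the full law and the fair law.

- *Sessions.* Let $t$ be a trigger. If there is no trigger in $(t,t+u]$ and no flag in $(t-2u,t+u]$, a session begins at $t+u$. In it, a bit that follows a 1 is 1 with probability $1/2-\theta_0$, and the other bits are fair. The session ends after $u$ steps or at the next trigger. It also ends as soon as its ratio falls below $1/4$, or below $\alpha$ times its running maximum.

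Every flag is preceded by a trigger in the same string of zeros, and no session begins less than $3u$ steps after a flag. It follows that episodes are disjoint and begin at least $u$ steps apart. The rules refer only to the last $5u$ bits, so the order is at most $K$. Confirmed flags are regeneration times.

**Ratios.** Any part of an episode has ratio at least $\alpha/2$. An initial part has ratio at least $1/8$, unless it is an entire failed full attempt, whose ratio is at least $2\alpha$. A successful attempt has ratio at least
$$\tfrac12\big(2(1-\alpha)\big)^\ell\ge1/(4\alpha),$$
and each part of it has ratio at least 1.

At most 12 episodes meet a stretch of $K$ bits, and only the first can have begun before the stretch. Pair each later full attempt that fails in the stretch with the preceding episode, which is a successful attempt. The pair or single episode that contains the first episode contributes at least $\alpha/2$. Every other pair or single episode contributes at least $1/8$. The ratio of the stretch is thus at least $8^{-11}\alpha/2\ge2\eta$.

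**The event $G$.** The word $10^i$ cannot overlap itself. So the probability $y_j$ that $j$ fair bits avoid it satisfies $y_j=y_{j-1}-2^{-i-1}y_{j-i-1}$ for $j>i$, and hence
$$y_j\le(1-2^{-i-1})^{j-i}. \tag{8.3}$$

Let time 0 be a confirmed flag, and let $G$ be the event that its attempt takes place and succeeds. Up to time $2u$, the bits are fair until that attempt or another flag. There are three ways for $G$ to fail:

- there is no mark in $[u,2u]$, which has probability at most $e^{-\ell}\le\alpha$ by (8.3);
- another flag comes first, which has probability at most $u/\Theta\le8\ell\alpha$;
- the attempt fails, which has probability at most $\ell\alpha$.

So $\mathbb P(G^c)\le10\ell\alpha$. On $G$ we have $u\le\tau\le3u$ and $D\le\ell$. This proves (8.2).

**The length of a cycle.** We first note that
$$\text{given any past up to time }t,\text{ a trigger occurs in }(t,t+4u]\text{ with probability at least }c. \tag{8.4}$$
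Indeed, if none has occurred by time $t+3u$, the following bits are fair until one does, and (8.3) applies.

A trigger is extended to a flag with probability at least $2^a/\Theta$. The attempt of any flag takes place and succeeds with probability at least $1/4$. Hence, from any past, a confirmed flag occurs within $8u$ steps with probability at least $cu/\Theta$, and the mean wait for one is at most $C\Theta$. Therefore
$$\mathbb E\tau\le3u+C\Theta\,\mathbb P(G^c)\le CK.$$

**The bias of a cycle.** We first bound the probability that a session is stopped by its ratio $\Lambda$. Since $1/\Lambda$ is a martingale, $\Lambda$ falls below $1/4$ with probability at most $1/4$. For the same reason, after first reaching $2^j$ it falls below $\alpha2^{j+1}$ with probability at most $2\alpha$.

Also, $\Lambda$ is a submartingale with mean at most $e^{4\theta_0^2u}$. It therefore exceeds $100e^{4\theta_0^2u}$ with probability at most $0.01$. Below that value there are at most $8+6\theta_0^2u$ levels $2^j$ with $j\ge0$. The probability in question is thus at most
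$$\tfrac14+0.01+2\alpha(8+6\theta_0^2u)\le0.3. \tag{8.5}$$

With probability at least $\ell\alpha/4$, the attempt of the flag at time 0 takes place and fails. No further attempt occurs before the next flag, so each later string of zeros becomes a flag with probability at most $2/\Theta$. Consequently,
$$\mathbb P\big(\text{no flag in }(0,\Theta/4]\big)\ge\ell\alpha/8. \tag{8.6}$$

Fix $t\in\{3u,10u,17u,\dots\}$ with $t\le\Theta/4$, and condition on a past with no flag in $(0,t]$. By (8.4), with probability at least $c$ we have $X_{t+1}=1$ and a trigger in the following $4u$ steps. Let $t'$ be the first such trigger.

The probability of a flag or another trigger in $(t',t'+2u]$ is at most $2^a/\Theta+4u2^{-a}\le0.02$. Outside attempts, each bit is 1 with probability at least $1/4$. With (8.5), it follows that with probability at least $1/2$ a session runs for $u$ steps and has at least $u/8$ biased bits. All this happens before time $t+7u$ and within the cycle.

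There are at least $c\Theta/u$ values of $t$. By (8.6),
$$\mathbb ED\ge c\,\ell\alpha\cdot\frac\Theta u\cdot\theta_0u\ge c\sqrt{KR}.$$
This proves (8.1).

### 8.3. The environment in case (b)

Now $R=K$. Flags of length $\log_2(1/\eta)$ would fail too often, so we use flags of length $O(\ln K)$ and try several times to rewrite them.

**Construction.** Put
$$\ell:=\lceil30\log_2K\rceil,\quad N:=\Big\lfloor\log_K\frac1{\ell\alpha}\Big\rfloor,\quad \psi:=(\ell\alpha)^{1/N},\quad \Delta:=\Big\lfloor\frac K{2N+4}\Big\rfloor,\quad \Gamma:=K-(N+2)\Delta .$$
Then $5\le N\le K/(1000\ln K)$ and $K^{-2}\le\psi\le K^{-1}$. Also $\Delta\ge5\ell$ and $\Gamma\ge K/2$.

A *flag* is now a time at which the word $110^\ell$ ends. The *age* is the time since the latest flag, and that flag is *in force* while the age is below $K-\Delta$.

A flag at time $t$ has $N$ *slots* $[y_i,y_i+\Delta)$, where $y_i=t+\Gamma+(i-1)\Delta$ for $1\le i\le N$. Slot $i$ is *cancelled* if all bits at times in $(y_i-K+2\Delta,\ y_i-K+3\Delta]$ are 0. These $N$ test blocks partition $(t-N\Delta,t]$. The last one contains 11, so slot $N$ is never cancelled.

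If $X_t=1$, the *run* that begins at $t$ consists of the following bits, up to and including the next 1. It is *eligible* if also $X_{t-1}=1$. A *try* is the first eligible run to begin in an uncancelled slot of the latest flag. Each run has a weight $w$ and a rate $\phi$:

| run | $w$ | $\phi$ |
|---|---|---|
| try in slot $i$ | $1-\psi$ | $\psi^{\min\{i,2\}}/\ell$ |
| other eligible run | $\ell K^{-6}$ | $1/\ell$ |
| ineligible run | $K^{-5}$ | $1/\ell$ |

Until a run ends or has $\ell$ zeros, its law is a mixture. With probability $1-w$ its bits are fair, and with probability $w$ each of them is 1 with probability $\phi$. For $z_t\ge\ell$ we set
$$q_t=\begin{cases}1/2&\text{if a flag is in force,}\\ 1/K&\text{if no flag is in force and }z_t<K,\\ \alpha&\text{if }z_t\ge K.\end{cases}$$
No flag is in force when $z_t\ge K$, so these cases are disjoint. In all cases $\alpha\le q_t\le1/2$.

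The window $W_t$ shows whether a flag is in force. During the first $\ell$ bits of a run that begins in a slot, it also contains the relevant flag and test block. So the order is at most $K$.

**Ratios.** Consider a stretch of $K$ bits. We may assume that it contains a 1. Let $t_0$ and $t_1$ be the times of its first and last 1, and let $q$ be the probability with which the 1 at $t_0$ was generated. The runs that begin in $[t_0,t_1)$ lie inside the stretch.

Such a run with fewer than $\ell$ zeros has ratio at least $1-w$. This is $\psi$ for a try and at least $1-K^{-5}$ otherwise. Such a run with at least $\ell$ zeros has ratio at least
$$w\,2^\ell(1-\phi)^\ell\cdot\frac2K\ge K^{16}\ge\psi^{-8}.$$
Let $n_1$ be the number of tries that begin in $[t_0,t_1)$, and let $n_2$ be the number of flags in $(t_0,t_1]$. The ratio of the stretch is at least
$$q\,\psi^{\,n_1-8n_2}. \tag{8.7}$$
We check that (8.7) is at least $\alpha=\psi^N/\ell$, which exceeds $2\eta$.

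1. *The 1 at $t_0$ follows at least $K$ zeros.* Then $q=\alpha$, and every try counted by $n_1$ belongs to a flag after $t_0$. A slot of such a flag that starts before $t_0+K-3\Delta$ has its test block inside those zeros, so it is cancelled. Hence $n_1\le3$, and $n_1=0$ if $n_2=0$.

2. *It follows fewer than $K$ zeros, and $n_2\ge1$.* Then $q\ge\psi^3$. Tries of different flags begin more than $\Gamma\ge K/2$ steps apart, so at most two flags contribute. If one does, $n_1\le N$. If two do, their tries span more than $(n_1-4)\Delta+\Gamma$ steps, so $n_1\le N+5$. Thus (8.7) is at least $\psi^N$.

3. *It follows fewer than $K$ zeros, and $n_2=0$.* If $n_1=0$, use $q\ge\alpha$. Otherwise all the tries belong to one flag, which was in force when the 1 at $t_0$ was generated. If that 1 ends a try in slot $i$ with fewer than $\ell$ zeros, then $q\ge\psi^{\min\{i,2\}}/\ell$ and $n_1\le N-i$. If it does not, then $q\ge1/\ell$ and $n_1\le N$.

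**Regeneration.** Call a time *clean* if the last $K$ bits contain no $\Delta$ consecutive zeros. Clean flags are regeneration times, because the bits that precede the word $110^\ell$ can then neither cancel a slot nor make a later time unclean.

Let time 0 be a clean flag, and let $\zeta$ be the first time at which no flag is in force. Put
$$G:=\{\tau<\zeta\},\qquad \tau':=\min\{\tau,\zeta\}.$$

We use two estimates. First, while a flag is in force, every bit that follows $\ell$ zeros is fair. So, given the past, a block of $\Delta$ bits satisfies
$$\mathbb P(\text{it is all zeros and is generated with a flag in force})\le2^{\ell-\Delta}\le K^{-120}. \tag{8.8}$$
Given $\mathcal F_0$, the same bound holds for a block that straddles time 0.

Second, condition on the past at the start of an uncancelled slot $i$ of the latest flag. Runs that begin in the slot before its try are ineligible. Except with probability $\Delta K^{-5}$, all of them use their fair component. In that case the bits are fair from step $\ell$ of the slot until 11 appears. So the probability that neither a try nor a flag occurs in the first $\Delta-\ell$ steps is at most $\Delta K^{-5}+(3/4)^\ell\le\psi^2$. Therefore
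$$\mathbb P(\text{no flag in }(y_i,y_i+\Delta])\le\psi+\psi^{\min\{i,2\}}+\psi^2. \tag{8.9}$$
Since $N\psi\le1$, a flag with $j$ cancelled slots goes out of force without being replaced with conditional probability at most $C\psi^{N-j}$.

**The event $G$.** Start at any time at which a flag is in force. By (8.8), with probability at least $0.9$, within $2K$ steps either there is a clean flag or there is a time with no flag in force. Hence $\mathbb E\tau'\le3K$.

For $t>0$ let $j(t)$ be the number of all-zero blocks among the $N$ blocks of length $\Delta$ that partition $(t-N\Delta,t]$. Put $\Psi_t:=\psi^{-j(t)}$ if $t<\zeta$ and $t$ is not clean, and $\Psi_t:=0$ otherwise. By (8.8),
$$\mathbb E\big[\Psi_t\mid\mathcal F_{\max\{t-K,0\}}\big]\le K^{-119}+(1+K^{-118})^N-1\le K^{-2}.$$
Hence $\mathbb E\sum_{0<t<\tau'}\Psi_t\le K^{-2}(K+\mathbb E\tau')\le1$.

On $G^c$, some flag in $[0,\tau')$ goes out of force without being replaced. The flag at 0 has no cancelled slot, and the others are not clean. Thus
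$$\mathbb P(G^c)\le C\psi^N\Big(1+\mathbb E\sum_{0<t<\tau'}\Psi_t\Big)\le C\ell\alpha\le C\eta\ln K .$$

There is no try before time $K/2$, so a flag occurs by then with probability at most $1/4$. This gives $\mathbb E[\tau;G]\ge K/4$.

Before $\zeta$, bias arises only in the first $\ell$ bits of a run, where its mean is at most $w\ell$. Each try produces a flag with probability at least $1/2$, and the tries that do so are at least $K/2$ steps apart. The mean number of tries before $\tau'$ is therefore bounded. The other runs have $w\le K^{-5}$. So $\mathbb E[D;G]\le C\ell$, which proves (8.2).

**The length and bias of a cycle.** Suppose that a run begins with no flag in force. Until the next flag there are no tries. Each run consists of a single 1 with probability between $1/3$ and $1/2$, and exactly then is the next run eligible.

An eligible run produces a flag with probability of order $\ell K^{-6}$. So the mean numbers of eligible and of ineligible runs up to the next flag are both of order $K^6/\ell$.

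An eligible run has bounded mean length, counted up to its flag if it has one. An ineligible run reaches $\ell$ zeros with probability of order $K^{-5}$. It then reaches $K$ zeros with probability at least $c$, after which it lasts $1/\alpha\ge K^5$ further steps on average, each with bias $1/2-\alpha$. Its mean length and mean bias are thus both of order $K^{-5}/\alpha$. By Wald's identity,
$$\text{the mean time and the mean bias up to the next flag are both of order }\ \frac K{\ell\alpha}=K\psi^{-N}. \tag{8.10}$$

From any past, it takes mean time at most $2K+1/\alpha$ to reach a flag or the situation of (8.10). From any flag, a clean flag follows within $2K$ steps with probability at least $1/2$. This follows from (8.8) and (8.9), since slot $N$ is never cancelled and at most four such slots start in that time. So the mean wait for a clean flag is always at most $CK\psi^{-N}$, and
$$\mathbb E\tau\le\mathbb E\tau'+CK\psi^{-N}\,\mathbb P(G^c)\le CK.$$

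Finally, consider the words $X_1,\dots,X_K$ that begin and end with 1 and contain no $\ell$ consecutive zeros. They have $U$-measure at least $1/5$, and each has ratio at least $\psi^N/2$. After any of them the cycle has not ended and (8.10) applies. Hence $\mathbb ED\ge cK$. This proves (8.1) and completes the proof of Proposition 8.1. □

### 8.4. Combining

Suppose first that $V$ exceeds a large absolute constant. Then $\eta\le V^{-1/2}$ is small, and we take the environment of Proposition 8.1.

Let $\bar b:=\mathbb ED/\mathbb E\tau\ge c\sqrt{R/K}$ and $Y:=\bar b\tau-D$. By the limit theorems for regenerative processes [2, Chapter VI], the sequence $q_t$ has mean $1/2-\bar b$ and asymptotic variance $\mathbb EY^2/\mathbb E\tau$. Since $\mathbb EY=0$,
$$-\mathbb E[Y;G^c]=\mathbb E[Y;G]\ge c\sqrt{KR}-C\ln K\ge c\sqrt{KR}.$$
The Cauchy–Schwarz inequality gives
$$\frac{\mathbb EY^2}{\mathbb E\tau}\ge\frac{cKR}{\mathbb P(G^c)\,\mathbb E\tau}\ge cV.$$
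The differences $X_{t+1}-q_t$ are martingale increments of variance at most $1/4$. Hence $\sigma\ge\sqrt{cV}-1/2$, and so $\sigma^2\ge cV$.

If instead $V$ is bounded, the fair coin lies in $\mathcal E(K,2\eta)$ and has $\sigma^2=1/4\ge cV$.

In either case, multiply every $q_t$ by a number slightly below 1. The entries of $Q^K$ and the value of $\sigma^2$ depend continuously on the transition probabilities. We thus obtain an environment in $\mathcal E(K,\eta)$ with $\sigma^2\ge cV$ and $q_t<1/2$ everywhere.

In this environment, for every $k$, the probability of a 1 after each state of the system is below $1/2$. As $m\to\infty$, the ergodic theorem shows that (3.1) holds at every state with probability tending to 1. The system then selects every bit, so $\nu=n$ and $\beta_{\hat d}=\mathbb EX_1$.

Take $\epsilon=c_1\sigma\sqrt{\ln(2/\delta)/n}$. By the central limit theorem for finite Markov chains, as $m,n\to\infty$,
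$$\mathbb P(E_\epsilon)\to\mathbb P\big(|Z|>c_1\sqrt{\ln(2/\delta)}\big),$$
where $Z$ is standard normal. For a small absolute constant $c_1$, this limit exceeds $\delta$ for all $\delta\le1/2$. □

## Appendix

The following inequality combines Poisson's equation, used for concentration in [6], with the multiplicative martingale of Donsker and Varadhan [4]. The notation is that of section 7.

**Lemma A.1.** *Let $\pi(\varphi)=0$, $h(\varphi)\le h_0$, $0<\lambda\le1/h_0$ and $x>0$. From any initial state, with probability at least $1-6e^{-x}$,*
$$\Big|\sum_{t<n}\varphi(S_t)\Big|\le\lambda h_0\sum_{t<n}|\varphi(S_t)|+\frac x\lambda. \tag{A.1}$$
*In particular, if $\chi\ge0$ and $h(\chi-\pi(\chi))\le h_0$, then with the same probability*
$$\sum_{t<n}\chi(S_t)\le3n\,\pi(\chi)+4h_0x. \tag{A.2}$$

*Proof.* Add a constant to $H_\varphi$ to obtain a function $H$ with $|H|\le h_0/2$. Let $v:=1+\lambda H$, so that $1/2\le v\le3/2$. Then $Pv=v-\lambda\varphi$ and $|1/v-1|\le\lambda h_0$. Hence
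$$\frac v{Pv}=\frac1{1-\lambda\varphi/v}\ge e^{\lambda\varphi/v}\ge\exp\big(\lambda\varphi-\lambda^2h_0|\varphi|\big).$$
The process $v(S_n)\prod_{t<n}(v/Pv)(S_t)$ is a martingale, so the product has mean at most 3. Markov's inequality, applied for $\varphi$ and for $-\varphi$, gives (A.1).

For (A.2), take $\varphi=\chi-\pi(\chi)$ and $\lambda=1/(2h_0)$, and use $|\varphi|\le\chi+\pi(\chi)$. □
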